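\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\uF}{\underline{F}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
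\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\large A short proof of the central limit theorem for the Moore-Penrose
inverse of a centered sample covariance matrix}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\tilde\bS_n$ and $\bS_n$ be the centered and the non-centered sample
covariance matrix of $n$ observations of dimension $p$, where $p/n\to c>1$.
Bodnar, Dette and Parolya proved a central limit theorem for linear spectral
statistics of the Moore-Penrose inverse of $\tilde\bS_n$ and found that centering
changes only the asymptotic mean. We give a short proof of this theorem. By
Cramer's rule, the quotient of the characteristic polynomials of the two inverses
is a multiple of one quadratic form in the resolvent of the Gram matrix. The limit
of this form is found by deleting one observation, and the argument principle
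converts it into the change of the mean. Four moments suffice, as those authors
conjectured.
\end{abstract}

\noindent AMS 2010 subject classifications: 60B20, 60F05, 62H10\\
{\it Keywords}: CLT, linear spectral statistics, Moore-Penrose inverse, sample
mean, Cramer's rule.

\section{Introduction}

When a data set has more variables than observations, its sample covariance matrix
is singular, and the Moore-Penrose inverse is a common substitute for the
ordinary one [see, e.g., \citet{BP24}]. Inference based on this inverse requires
the distribution of its linear spectral statistics (LSS). These sums over $p$
eigenvalues have fluctuations of order one, so that even the subtraction of the
sample mean, a perturbation of rank one, is visible in the limit.

For the non-centered matrix $\bS_n$ the central limit theorem (CLT) is due to
\citet{BS04} and, for a general fourth moment, to \citet{PZ08}. \citet{Pan14}
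found the additional term in the mean for the centered matrix, and \citet{ZB13} and
\citet{ZBY15} expressed it as a replacement of $n$ by $n-1$. The argument of
\citet{ZB13} truncates the entries, expands the resolvent to third order and
estimates sums over four indices. \citet{BDP} obtained the CLT for the
Moore-Penrose inverse $\tilde\bS_n^+$ of the centered matrix in the case $p>n$
(their Theorem 3.2). They write $\tilde\bS_n^+$ as a rank two perturbation of
$\bS_n^+$ by a formula of \citet{Mey73} and apply the Sherman-Morrison identity
twice. A long calculation reduces the resulting function of six bilinear forms to
a function of one, whose limit is taken from an extension of a theorem of
\citet{RM11} to $4+\delta$ moments.

The purpose of this paper is to replace that argument by two short lemmas. The
first says that the remaining form is, up to a constant, the quotient of the
characteristic polynomials of $\tilde\bS_n^+$ and $\bS_n^+$. The second computes
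its limit from the exchangeability of the observations. No perturbation formula
for pseudoinverses, no truncation and no theorem on centered matrices or on
eigenvectors is used, and four moments are enough, which confirms Remark 1 of
\citet{BDP}. Like the original proof, ours quotes the CLT of \citet{PZ08} for
$\bS_n$, but only for polynomials.

The tools have a history. The use of Cramer's rule to compare the spectra of a
matrix and a principal submatrix goes back to Kerov [see \citet{Buf13} and
\citet{Sod17}]; submatrices of sample covariance matrices are studied by
\citet{CE18} and \citet{DD23}. It is classical to regard centering as a projection
[see, e.g., \citet{BKYY16} for large matrices]. Our second lemma is a weak
form of the result for which \citet{BDP} cite \citet{RM11}. What we contribute
is the combination of these ideas and the direct proof of that lemma.

Section \ref{sec2} contains the two lemmas. In Section \ref{sec31} we pass from
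$\bS_n$ to $\bS_n^+$. \citet{BDP} treat this step as immediate, but $g(1/x)$ is
singular at the origin, where the quoted CLT requires analyticity, and we include
an argument. The main theorem follows in Section \ref{sec32}, where we also list
the misprints of the original formulas that are corrected here. Section
\ref{sec4} holds two details needed for Section \ref{sec31}.

\section{Preliminaries and the effect of centering}\label{sec2}

We work in the following setting.
\begin{itemize}
\item $F^{\bA}$ is the empirical distribution of the eigenvalues of a symmetric
matrix $\bA$. The Moore-Penrose inverse $\bA^+$ arises by inverting the nonzero
eigenvalues. The Stieltjes transform of a measure $F$ is
$\int(\lambda-w)^{-1}dF(\lambda)$, and $\Var\xi=E|\xi-E\xi|^2$ for complex $\xi$.

\item {\bf (A1)} $\bX_n$ is the $p\times n$ corner of an array of i.i.d.\ real
random variables with mean $0$, variance $1$ and $\beta=E(X_{11}^4)-3<\infty$.

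\item {\bf (A2)} $c_n=p/n\to c\in(1,\infty)$.

\item {\bf (A3)} $\bSigma_n$ is a nonrandom positive definite $p\times p$ matrix,
$\tau=\sup_n\|\bSigma_n\|<\infty$, and $H_n=F^{\bSigma_n}$ tends weakly to a
distribution $H$ whose support is bounded away from zero.

\item With $\bY_n=\bSigma_n^{1/2}\bX_n$ and $\bu=n^{-1/2}\bi\in\mathbb{R}^n$,
where $\bi$ is a vector of ones, we put
\[
\bS_n=\tfrac1n\bY_n\bY_n^\top,\qquad
\tilde\bS_n=\tfrac1n\bY_n(\bI-\bu\bu^\top)\bY_n^\top,\qquad
\bW_n=\tfrac1n\bY_n^\top\bY_n .
\]
\end{itemize}

The Marchenko-Pastur theorem [see \citet{Sil95}, \citet{SB95}] states that
$F^{\bW_n}$ tends weakly almost surely to a distribution $\uF$ whose Stieltjes
transform $m=m(w)$ is, for $w\in\C^+$, the only solution in $\C^+$ of
\begin{equation}\label{MP}
w=\Phi(m):=-\frac1m+c\int\frac{t\,dH(t)}{1+tm}.
\end{equation}
We write $\uF_n$, $m_n$, $\Phi_n$ when $(c,H)$ is replaced by $(c_n,H_n)$, and set
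\[
x_0=\min\supp\uF,\qquad
d=\limsup_{n\to\infty}\frac{\lambda_{\max}(\bSigma_n^{-1})}{(1-\sqrt c)^2},\qquad
b=\tau(1+\sqrt c)^2+\tau .
\]
Let $0<a<1/d$ (for $d=\infty$ see Remark \ref{rem1}), and let $\Omega_n$ be the
event that the spectrum of $\bW_n$ lies in $[a,b]$. By \citet{BY93} the extreme
eigenvalues of $n^{-1}\bX_n^\top\bX_n$ tend almost surely to $(1\pm\sqrt c)^2$.
Since $\bW_n$ lies between $\lambda_{\min}(\bSigma_n)$ and $\tau$ times this
matrix,
\begin{equation}\label{loc}
\Pr(\Omega_n)\to1,\qquad \supp\uF\subset[a,b-\tau],\qquad
\supp\uF_n\subset[a,b]\ \text{ for large }n.
\end{equation}
For the last inclusion, apply the same bounds to $kn$ observations with covariance
matrix $\bI_k\otimes\bSigma_n$ and let $k\to\infty$. Note that $m$ has no zero
outside $[x_0,b]$: it is non-real for non-real $w$, positive for $w<x_0$, and in
$(-1/\tau,0)$ for $w>b$.

\begin{remark}\label{rem1}
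In the degenerate case $d=\infty$ we read $[0,d]$ as $[0,\infty)$, and the proofs
only need \eqref{loc} for some $a>0$. By Theorem 1.2(1) of \citet{BS99}, if
$c(1-H(0))>1$, then $x_0=\max_{s>0}\Phi(s)>0$ and
$\lambda_{\min}(\bW_n)\to x_0$ almost surely. The formula for $x_0$ applies to
$\uF_n$ as well, and $\Phi_n\to\Phi$ on $(0,\infty)$. Thus every $a\in(0,x_0)$
will do.
\end{remark}

The effect of centering is described by the function
\[
\psi_n(w)=\bu^\top(\bW_n-w\bI)^{-1}\bu .
\]

\begin{lemma}\label{lem1}
On $\Omega_n$ the spectra of $\bS_n^+$ and $\tilde\bS_n^+$ lie in $[0,1/a]$, and
for $z\notin[0,1/a]$
\[
\frac{\det(z\bI-\tilde\bS_n^+)}{\det(z\bI-\bS_n^+)}=\frac{\psi_n(1/z)}{\psi_n(0)} .
\]
\end{lemma}

\noindent{\bf Proof.} Complete $\bu$ to an orthogonal matrix $(\bu,\bV)$. The
nonzero eigenvalues of $\bS_n$ are the $n$ eigenvalues $\lambda_i$ of $\bW_n$.
Those of $\tilde\bS_n=n^{-1}\bY_n\bV\bV^\top\bY_n^\top$ are the $n-1$ eigenvalues
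$\tilde\lambda_i$ of $\bV^\top\bW_n\bV$, which also lie in $[a,b]$. Cramer's rule
in the basis $(\bu,\bV)$ gives
\[
\psi_n(1/z)=\frac{\prod_{i<n}(\tilde\lambda_i-1/z)}{\prod_{i\le n}(\lambda_i-1/z)}
=\psi_n(0)\,\frac{z^{p-n+1}\prod_{i<n}(z-1/\tilde\lambda_i)}
{z^{p-n}\prod_{i\le n}(z-1/\lambda_i)},
\]
which is the assertion.\hfill$\Box$

\medskip
We need two standard inequalities. If $\bx$ is a column of $\bX_n$ and $\bA$ is a
nonrandom complex matrix, then expanding the square gives
\begin{equation}\label{quad}
\Var(\bx^\top\bA\bx)=(\beta+2)\sum_i|A_{ii}|^2+\sum_{i<j}|A_{ij}+A_{ji}|^2
\le(\beta+4)\tr(\bA\bA^*).
\end{equation}
If $\xi$ is a symmetric function of at most $n$ i.i.d.\ vectors and $\xi_1$ is a
function of all but the first of them, both square integrable, then by
\citet{ES81}
\begin{equation}\label{ES}
\Var\xi\le n\Var(\xi-\xi_1).
\end{equation}

\begin{lemma}\label{lem2}
For every non-real $w$ we have $\psi_n(w)\to m(w)$ in probability.
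\end{lemma}

\noindent{\bf Proof.} Split off the first column, $n^{-1/2}\bY_n=(\br,\bZ)$ with
$\br=n^{-1/2}\bSigma_n^{1/2}\bx$. The resolvents
\[
\bG=(\bW_n-w\bI)^{-1},\qquad \bG_1=(\bZ^\top\bZ-w\bI)^{-1},\qquad
\bR_1=(\bZ\bZ^\top-w\bI)^{-1}
\]
have norm at most $1/\eta$, where $\eta=|\Im w|$. Block inversion and
$\bZ\bG_1\bZ^\top=\bI+w\bR_1$ give
\begin{equation}\label{block}
\bG=\begin{pmatrix}0&0\\0&\bG_1\end{pmatrix}+\gamma\,\bv\bv^\top,\qquad
\bv=\begin{pmatrix}1\\-\bG_1\bZ^\top\br\end{pmatrix},\qquad
\frac1\gamma=-w(1+\br^\top\bR_1\br).
\end{equation}
Here $\gamma$ is the first diagonal entry of $\bG$, so $|\gamma|\le1/\eta$. An
independent copy $\hat\gamma$ satisfies
$|\gamma-\hat\gamma|\le\eta^{-2}|1/\gamma-1/\hat\gamma|$, and therefore
\begin{equation}\label{vargamma}
\Var\gamma\le|w|^2\eta^{-4}\Var(\br^\top\bR_1\br).
\end{equation}
The same holds conditionally on $\bZ$, and \eqref{quad} yields
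$\Var(\gamma\mid\bZ)=O(1/n)$, uniformly in $\bZ$.

Write $\bv^\top\bi=1-\zeta$, where $\zeta=\br^\top\bZ\bG_1\bi$. Given $\bZ$, this
$\zeta$ is a linear form in $\bx$ whose coefficient vector has squared norm at most
$\tau\|\bZ\bG_1\|^2\le\tau\sup_{\lambda\ge0}\lambda/|\lambda-w|^2<\infty$. Hence
$E(\zeta\mid\bZ)=0$ and $E|\zeta|^4=O(1)$, and the Cauchy-Schwarz inequality shows
that $E(\gamma\zeta)=O(n^{-1/2})$. By exchangeability, all coordinates of $\bG\bi$
have the same mean, and so have all diagonal entries of $\bG$. Thus \eqref{block}
and the Marchenko-Pastur theorem imply
\[
E\psi_n(w)=E(\bG\bi)_1=E\{\gamma(1-\zeta)\}
=\tfrac1nE\tr\bG+O(n^{-1/2})\longrightarrow m(w).
\]
Finally, $\bi^\top\bG\bi-\bi^\top\bG_1\bi=\gamma(1-\zeta)^2$ has a bounded second
moment, and \eqref{ES} gives $\Var\psi_n(w)=O(1/n)$.\hfill$\Box$

\section{CLT for linear spectral statistics}\label{sec3}

The statistics are centered by the distribution $P_n^*$ defined through
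\[
\int g\,dP_n^*=(1-c_n^{-1})\,g(0)+c_n^{-1}\int g(1/x)\,d\uF_n(x).
\]
This is the limiting spectral distribution of $\bS_n^+$ with $(c_n,H_n)$ in place
of $(c,H)$. Put
\[
G_n=p\,(F^{\bS_n^+}-P_n^*),\qquad \tilde G_n=p\,(F^{\tilde\bS_n^+}-P_n^*).
\]
Two further assumptions enter the CLT.
\begin{itemize}
\item {\bf (A4)} The test functions $g_1,\dots,g_k$ are real on the real axis and
analytic on an open set $D\supset[0,d]$.

\item {\bf (A5)} Let $\kappa_i(w)$ and $\chi_i(w)$ be the $i$th diagonal entries
of $\bSigma_n(\bI+m(w)\bSigma_n)^{-1}$ and $\bSigma_n(\bI+m(w)\bSigma_n)^{-2}$.
For non-real arguments the following limits exist:
\[
h_1(w_1,w_2)=\lim_{n\to\infty}\frac1p\sum_{i=1}^p\kappa_i(w_1)\kappa_i(w_2),\qquad
h_2(w)=\lim_{n\to\infty}\frac1p\sum_{i=1}^p\kappa_i(w)\chi_i(w).
\]
\end{itemize}
With $m=m(w)$ and $\Delta(w)=1-c\int t^2m^2(1+tm)^{-2}dH(t)$ we define
\begin{align*}
\mathcal B(w)&=\frac{c}{\Delta(w)^2}\int\frac{t^2m^3\,dH(t)}{(1+tm)^3}
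+\frac{c\beta\,m^3h_2(w)}{\Delta(w)},\\
\mathcal V(w_1,w_2)&=\frac{2m'(w_1)m'(w_2)}{(m(w_1)-m(w_2))^2}
+c\beta\,\frac{\partial^2}{\partial w_1\partial w_2}
\big[m(w_1)m(w_2)h_1(w_1,w_2)\big].
\end{align*}
These kernels are analytic for distinct arguments outside $[x_0,b]$, and they are
$O(|w|^{-2})$ when one argument $w$ tends to infinity (see Section \ref{sec41}).

The contours in the two theorems are simple, positively oriented, contained in $D$
together with their interiors, and disjoint in the double integral. They surround
$[0,1/x_0]$, the smallest interval that carries the limiting spectral
distribution. For the proofs we fix $a$ in \eqref{loc} such that
$[0,1/a]\subset D$. By Cauchy's theorem we may suppose that the contours surround
$[0,1/a]$.

\subsection{Linear spectral statistics of $\bS_n^+$}\label{sec31}

Let $L_n(f)=\tr f(\bW_n)-n\int f\,d\uF_n$. We use the following case of Theorem
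1.4(a) of \citet{PZ08}. Under (A1)--(A3) and (A5), for real polynomials
$f_1,\dots,f_k$, the vector $(L_n(f_l))_{l\le k}$ has a Gaussian limit in
distribution, with means and covariances
\begin{equation}\label{PZ}
-\frac1{2\pi i}\oint f_l(w)\mathcal B(w)\,dw,\qquad
-\frac1{4\pi^2}\oint\!\!\oint f_l(w_1)f_{l'}(w_2)\mathcal V(w_1,w_2)\,dw_1dw_2,
\end{equation}
where the contours are disjoint and surround $[0,b]$. They state this for $\bS_n$,
whose $p-n$ additional zero eigenvalues cancel against the atom of the centering
measure.

\begin{theorem}\label{thm1}
Under {\rm(A1)--(A5)} the vector $(\int g_l\,dG_n)_{l\le k}$ converges in
distribution to a Gaussian vector $(X_{g_l})_{l\le k}$ with
\begin{align}
E(X_g)&=\frac1{2\pi i}\oint\frac{g(z)}{z^2}\,\mathcal B(1/z)\,dz,\label{mean}\\
\Cov(X_{g_l},X_{g_{l'}})&=-\frac1{4\pi^2}\oint\!\!\oint
\frac{g_l(z_1)g_{l'}(z_2)}{z_1^2z_2^2}\,\mathcal V(1/z_1,1/z_2)\,dz_1dz_2.\label{cov}
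\end{align}
\end{theorem}

\noindent{\bf Proof.} Let $g$ be one of the $g_l$ and $f(w)=g(1/w)$. On $\Omega_n$
we have $\int g\,dG_n=L_n(f)$. Choose a closed rectangle in the right half plane,
symmetric about the real axis and with $[a,b]$ in its interior, near which all
these $f$ are analytic. Let its boundary $\Gamma$ meet the real axis at $x_1$ and
$x_2$. It is shown in Section \ref{sec42} that
$M_n(w)=\tr(\bW_n-w\bI)^{-1}-nm_n(w)$ satisfies
\begin{equation}\label{apriori}
E|M_n(w)|\le C|\Im w|^{-K},\qquad w\in\Gamma\setminus\mathbb{R},
\end{equation}
where $C$ and the integer $K$ do not depend on $n$ or $w$.

The polynomial $q(w)=(w-x_1)^K(w-x_2)^K$ is $O(|\Im w|^K)$ on $\Gamma$. Hermite
interpolation gives $f=\pi_0+qf_0$ with a polynomial $\pi_0$ and $f_0$ analytic
near the rectangle. Approximating $f_0$ by Runge's theorem, we obtain polynomials
$\pi_j$ with $|f-\pi_j|\le|\Im w|^K/j$ on $\Gamma$; by symmetry they can be taken
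real. Cauchy's formula, \eqref{loc} and \eqref{apriori} yield, for large $n$,
\[
E\big\{|L_n(f)-L_n(\pi_j)|\,;\,\Omega_n\big\}
\le\frac1{2\pi}\oint_\Gamma|f-\pi_j|\;E|M_n|\;|dw|\le\frac{C|\Gamma|}{2\pi j}.
\]
Shrink the contours in \eqref{PZ} to curves around $[a,b]$ inside the rectangle,
where $\pi_j\to f$ uniformly. Letting first $n$ and then $j$ tend to infinity
[see Theorem 3.2 in \citet{Bil99}] extends the CLT \eqref{PZ} to
$f_l(w)=g_l(1/w)$. The substitution $w=1/z$ gives \eqref{mean} and \eqref{cov}
with positively oriented contours around $[1/b,1/a]$. The integrands are regular
at $z=0$, so the contours can be enlarged to surround $[0,1/a]$.\hfill$\Box$

\subsection{CLT for linear spectral statistics of $\tilde\bS_n^+$}\label{sec32}

We come to the main theorem of \citet{BDP}, now under four moments.

\begin{theorem}\label{thm2}
Under {\rm(A1)--(A5)} the vector $(\int g_l\,d\tilde G_n)_{l\le k}$ converges in
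distribution to a Gaussian vector $(\tilde X_{g_l})_{l\le k}$ with covariances
\eqref{cov} and means
\begin{equation}\label{mean2}
E(\tilde X_g)=\frac1{2\pi i}\oint\frac{g(z)}{z^2}\,\mathcal B(1/z)\,dz
-\frac1{2\pi i}\oint\frac{g(z)}{z^2}\,\frac{m'(1/z)}{m(1/z)}\,dz .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Let $\mathcal C$ be the contour. By Lemma \ref{lem1} and the
argument principle, on $\Omega_n$,
\begin{equation}\label{shift}
\int g\,d\tilde G_n-\int g\,dG_n=\tr g(\tilde\bS_n^+)-\tr g(\bS_n^+)
=-\frac1{2\pi i}\oint_{\mathcal C}\frac{g(z)}{z^2}\,
\frac{\psi_n'(1/z)}{\psi_n(1/z)}\,dz .
\end{equation}
The curve $\{1/z:z\in\mathcal C\}$ has a bounded open neighborhood $N$ at a
distance $\delta>0$ from $[a,b]$. On $\Omega_n$ both $\psi_n$ and $m$ are
Stieltjes transforms of probability measures on $[a,b]$, and so have Lipschitz
constant $\delta^{-2}$ on $N$. Lemma \ref{lem2}, applied to finite nets of
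non-real points, therefore shows that $\sup_N|\psi_n-m|\to0$ in probability. By
Cauchy's estimate the same holds for the derivatives on the curve. Since $m$ has
no zero there, \eqref{shift} converges in probability to the last term of
\eqref{mean2}. Theorem \ref{thm1} and Slutsky's lemma complete the
proof.\hfill$\Box$

\begin{remark}
The arXiv version of \citet{BDP} has several misprints. In its Theorem 3.2 the two
terms of the mean that make up $\mathcal B$ carry the opposite sign, one of them
lacks the factor $z^{-2}$, and $m(1/z_1)$ is missing from the denominator of the
covariance. This conflicts with the proof given there, which adds the last term of
\eqref{mean2} to the limit for $\bS_n^+$ and changes nothing else. Moreover, the
averages in (A5) are printed with $n$ in place of $p$, and the factor $c$ in
$\mathcal V$ is omitted; here we follow \citet{PZ08}, from which these terms are
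taken.

The signs can be checked for Gaussian data with $\bSigma_n=\bI$ and $g(x)=x$. The
mean of an inverse Wishart matrix gives exactly
\[
E\int x\,d\tilde G_n=\frac{n(n-1)}{p-n}-\frac{n^2}{p-n}\longrightarrow-\frac1{c-1},
\]
and \eqref{mean2} equals
$\mathcal B(0)-m'(0)/m(0)=(c-1)^{-2}-c(c-1)^{-2}=-(c-1)^{-1}$.
\end{remark}

\section{Appendix}\label{sec4}

\subsection{Analyticity of the kernels}\label{sec41}

Let $U=\C\setminus[x_0,b]$. The values of $m$ listed after \eqref{loc} show that
$1+tm(w)\ne0$ for $t\in[0,\tau]$ and $w\in U\cup\{\infty\}$. Hence the averages in
(A5) are analytic and locally uniformly bounded there, and by Vitali's theorem
$h_1$ and $h_2$ extend analytically to arguments in $U\cup\{\infty\}$. Equation
\eqref{MP} extends to $U$. It shows that $m$ is injective and, after
differentiation, that $m'\Delta=m^2$, so $\Delta\ne0$. Thus no denominator of the
kernels vanishes. Their decay follows because $m(w)=O(|w|^{-1})$ and the
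derivative of a function analytic at infinity is $O(|w|^{-2})$.

\subsection{Proof of the bound \eqref{apriori}}\label{sec42}

Bounds of this type are known [see, e.g., \citet{NY16}], and the last step below
is a device of \citet{HT05}. By symmetry let $\eta=\Im w>0$. We keep the notation
of Lemma \ref{lem2} and write $O_\eta(\alpha)$ for a term bounded by
$C\eta^{-K}\alpha$, uniformly in $n$ and $w\in\Gamma\cap\C^+$.

The number $\mu=E\gamma=n^{-1}E\tr\bG$ is the Stieltjes transform at $w$ of a
probability measure on $[0,\infty)$ with mean at most $c_n\tau$. Hence
$\Im(w\mu)\ge0$ and, by Jensen's inequality, $\Im\mu\ge\eta/(|w|+c_n\tau)^2$.
It follows that $\bQ=(\bI+\mu\bSigma_n)^{-1}$ has norm at most $|w|/\eta$ and that
$1/\mu=O_\eta(1)$. For $\bR=(\bS_n-w\bI)^{-1}$ the resolvent identity gives
\begin{equation}\label{res}
\br^\top\bR=-w\gamma\,\br^\top\bR_1,\qquad
\tr\bR-\tr\bR_1=w\gamma\,\br^\top\bR_1^2\br .
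\end{equation}

{\it Variance.} Let $\bA$ be one of $\bR_1$, $\bR_1^2$, $\bR_1\bQ$. Given $\bZ$,
the form $\br^\top\bA\br$ has variance $O_\eta(1/n)$ by \eqref{quad}, and mean
$n^{-1}\tr(\bA\bSigma_n)=O_\eta(1)$. Deleting a column of $\bZ$ changes $\bA$ by a
matrix of rank at most two and norm $O_\eta(1)$, so by \eqref{ES} this conditional
mean has variance $O_\eta(1/n)$. Together with \eqref{vargamma} we get
\begin{equation}\label{vars}
\Var(\br^\top\bA\br)=O_\eta(1/n),\qquad\Var\gamma=O_\eta(1/n).
\end{equation}
For $\theta=\br^\top\bR_1^2\br$ this implies
$\Var(\gamma\theta)\le2\eta^{-2}\Var\theta+2|E\theta|^2\Var\gamma=O_\eta(1/n)$.
Since $\tr\bG=\tr\bR+(p-n)/w$, it follows from \eqref{ES} and \eqref{res} that
$\Var M_n(w)=O_\eta(1)$.

{\it Mean.} We use in turn $\bS_n\bR=\bI+w\bR$ with exchangeability, \eqref{res},
and \eqref{vars} with the fact that $\bR-\bR_1$ has rank at most one:
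\begin{align*}
\tr\bQ+wE\tr(\bR\bQ)&=nE(\br^\top\bR\bQ\br)=-nwE(\gamma\,\br^\top\bR_1\bQ\br)\\
&=-w\mu E\tr(\bR\bQ\bSigma_n)+O_\eta(1).
\end{align*}
As $\bQ+\mu\bQ\bSigma_n=\bI$, this says that $\tr\bQ+wE\tr\bR=O_\eta(1)$. The left
side equals
\[
p-\mu\tr(\bQ\bSigma_n)+nw\mu-(p-n)=n\mu\,\{w-\Phi_n(\mu)\}.
\]
So $\tilde w=\Phi_n(\mu)$ satisfies $\tilde w-w=O_\eta(1/n)$. If
$|\tilde w-w|\le\eta/2$, then $\Im\tilde w\ge\eta/2$, and $\mu=m_n(\tilde w)$ by
the uniqueness in \eqref{MP}, whence $|\mu-m_n(w)|\le2|\tilde w-w|/\eta^2$.
Otherwise $|\mu-m_n(w)|\le2/\eta\le4|\tilde w-w|/\eta^2$. In both cases
$EM_n(w)=n\{\mu-m_n(w)\}=O_\eta(1)$, which proves \eqref{apriori}.\hfill$\Box$

\setlength{\bibsep}{3pt}
\end{document}
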